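# Variance-Constrained Reinforcement Learning: A Sharp Memory Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to maximize the long-run average reward of a Markov decision process subject to a bound on the asymptotic variance of the cumulative reward. We show that tractability is governed by the number of memory states of the returned policy, and we locate the threshold up to a universal constant. Let $\tau$ be the mixing time, and let $\varepsilon$ be a small tolerance on both the average reward and the asymptotic standard deviation.

With $O(\tau/\varepsilon)$ memory states, the globally best feasible stationary policy can be matched in time nearly linear in the number of state-action pairs. If the transitions are linear in $d$ features, $\mathrm{poly}(d,\tau/\varepsilon)$ samples suffice, however large the state space is.

Both statements fail when the memory is smaller by a constant factor. The problem is then NP-hard even for a known model. It also needs a number of samples linear in the number of states, even if the features represent every $Q$-function exactly. These lower bounds apply in particular to every actor-critic method over stationary policies.

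## 1 Introduction

Fix a finite Markov decision process (MDP) and a stationary policy $\mu$ under which it mixes. The rewards $r_t$ obey a central limit theorem,
$$\frac{1}{\sqrt n}\sum_{t<n}(r_t-J_\mu)\ \Rightarrow\ N(0,\kappa_\mu).$$
Here $J_\mu$ is the average reward and $\kappa_\mu$ is the asymptotic variance. Write $\sigma_\mu=\sqrt{\kappa_\mu}$. A risk-averse agent would like to attain
$$J^*(c):=\sup\{J_\mu:\ \mu\text{ stationary},\ \sigma_\mu\le c\}.\tag{1}$$

Agrawal, Prashanth and Maguluri [1] argue that $\kappa_\mu$ is the appropriate notion of variance for average reward reinforcement learning (RL), because it includes correlations across time. They give a temporal-difference critic that estimates it for a fixed policy, both in the tabular case and with linear features. They ask for an actor-critic style algorithm that solves the constrained problem with finite sample guarantees [1, Section 6].

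The correlations are also what makes (1) difficult. A stationary policy can lower its variance by using the state as a record of past rewards and offsetting those rewards later. Finding the best way to do so turns out to be intractable. A policy with some memory of its own can keep the record itself. We determine how much memory it needs.

### 1.1 Contributions

1. **A globally optimal algorithm.** We solve (1) to accuracy $\varepsilon$ with a policy that has $O(\tau/\varepsilon)$ memory states (Theorem 2.1). The policy stores a single promise about future rewards. It has no clock and no running total.
2. **A matching computational lower bound.** With a small constant times $\tau/\varepsilon$ memory states, even meeting the constraint to accuracy $\varepsilon$ is NP-hard (Theorem 2.2).
3. **A statistical threshold at the same place.** With linear features, the sample complexity is independent of the number of states above the threshold, and at least linear in it below (Theorem 3.1). No complexity assumption is needed here.

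**Table 1.** Results for $S$ states, $A$ actions and $\varepsilon\le c_0/\sqrt\tau$. Logarithms are omitted.

| Memory states $M$ | Time, tabular setting | Samples, $d$ features |
|---|---|---|
| $M\le c_0\tau/\varepsilon$, including stationary policies | NP-hard | at least $S/\mathrm{poly}(\tau/\varepsilon)$ |
| $M\ge C\tau/\varepsilon$ | $SA\,\mathrm{poly}(\tau/\varepsilon)$ | at most $d^3\,\mathrm{poly}(\tau/\varepsilon)$ |

### 1.2 Related Literature

**Variance in average reward MDPs.** Mandl [2] minimizes the asymptotic variance among policies with optimal average reward. Filar, Kallenberg and Lee [3] and Prashanth and Ghavamzadeh [4] optimize the per-step stationary variance, which depends only on state-action frequencies. We know of no earlier efficient algorithm with a global guarantee for (1).

**Finite horizon problems.** The closest work is by Mannor and Tsitsiklis [5]. They prove that finite horizon mean-variance optimization is NP-hard, and strongly so for Markov policies. They also approximate it, for a known model, with policies that store the time and the accumulated reward. Applying that method to consecutive blocks calls for blocks of length about $(\tau/\varepsilon)^2$, so its clock alone is quadratically larger than our threshold. Our lower bounds borrow their device of a reward that must be cancelled later. The new task is to defeat policies that can remember that reward approximately.

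**Sample complexity and memory.** Risk-neutral average reward RL needs no memory and $\widetilde O(SA\tau/\varepsilon^2)$ samples [6]. Kutay, Eryilmaz and Shroff [7] study the loss caused by finite memory under partial observation. In our problem the state is fully observed and the benchmark is memoryless. Memory is needed only to make a good policy possible to find.

**Promised values.** Using a promised continuation value as a state variable is an idea from dynamic contracts [8]. McMahan [9] uses rounded promises for constrained MDPs. Our additions are a penalty that turns approximate promises into a bound on asymptotic variance, and a rounding scheme that attains the optimal memory.

### 1.3 Setup and Asymptotic Variance

The MDP has a set $\mathcal S$ of $S$ states, $A$ actions, a known reward $r(s,a)\in[-1,1]$, and a kernel $p$. A *sample* is a draw from $p(\cdot|s,a)$ at a pair chosen by the algorithm. Stationary policies may randomize. The letter $C$ denotes universal constants that may change between occurrences. The *Dobrushin coefficient* of a stochastic matrix is the largest total variation distance between two of its rows.

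**Assumption 1.** For a known integer $\tau\ge1$ and every stationary policy $\mu$, the $\tau$-step transition matrix $P_\mu^\tau$ has Dobrushin coefficient at most $1/2$. Transient states are allowed.

An *$M$-state controller* has a memory $m\in[M]$. At $(s,m)$ it draws an action $a$ and a map $g:\mathcal S\to[M]$ from a joint law that depends only on $(s,m)$. If the next state is $s'$, the next memory is $g(s')$. Stationary policies are the case $M=1$.

The pair $(s_t,m_t)$ is a finite Markov chain. On each recurrent class it has an average reward $J$, and its Poisson equation has a solution $V$. Thus
$$\Delta_t:=r_t-J+V(s_{t+1},m_{t+1})-V(s_t,m_t)\tag{2}$$
is a martingale difference sequence, and $\sigma^2=\kappa$ is the stationary mean of $\Delta_t^2$.

Suppose that (1) is feasible. A controller is an **$\varepsilon$-solution** if, from every initial pair,
$$\liminf_n\frac1n\mathbb E\sum_{t<n}r_t\ge J^*(c)-\varepsilon,\qquad \limsup_n\frac1n\operatorname{Var}\sum_{t<n}r_t\le(c+\varepsilon)^2 .$$

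The following routine bounds are proved in Appendix A.1.

**Proposition 1.1.** *For each stationary $\mu$, we have $\sigma_\mu\le6\sqrt\tau$, and $V$ can be chosen with $|V|\le4\tau$. For every $s$ and $\gamma\in(0,1)$,*
$$\sum_t\gamma^t\,\mathbb E_s\Delta_t^2\le\frac{\kappa_\mu}{1-\gamma}+72\tau^2 .$$

We may therefore assume that $c\le6\sqrt\tau$.

## 2 Policy Optimization: Tabular Setting

### 2.1 The Algorithm

Let $K=\lceil C_1\tau/\varepsilon\rceil$, where $\varepsilon\le 1$ and $C_1\ge8$ is a large universal constant. Set
$$N=K^2,\quad\gamma=1-\frac1N,\quad\delta=\frac{4\tau}K,\quad\mathcal Z=\delta\mathbb Z\cap[-8\tau,8\tau],\quad\Lambda=Kc+\tau,\quad B=\frac{N\Lambda}\tau .$$

**Promises.** Fix a target average reward $j\in[-1,1]$. We replace the unknown $V$ in (2) by a promise $z\in\mathcal Z$ that the controller chooses. If it picks an action $a$ and a map $g:\mathcal S\to\mathcal Z$ at $(s,z)$, its increment is
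$$D=r(s,a)-j+g(s')-z,\qquad s'\sim p(\cdot|s,a).$$
If $D$ always had conditional mean zero, the average of $D^2$ would be the asymptotic variance. A grid does not permit this in general, so we penalize the conditional mean:
$$(\mathcal TW)(s,z)=\min_\nu\Big\{\mathbb E_\nu\big[D^2+\gamma W(s',g(s'))\big]+B\,(\mathbb E_\nu D)^2\Big\}.\tag{3}$$
The minimum is over laws $\nu$ of $(a,g)$. The operator $\mathcal T$ is a $\gamma$-contraction in the supremum norm, with fixed point $W^*$.

A *rule* assigns a law $\nu(s,z)$ to each $(s,z)$. Using it in (3) defines an operator $\mathcal T_\nu$ with fixed point $W^\nu$. Since $|D|\le18\tau$, all these fixed points lie in $[0,W_{\max}]$, where $W_{\max}=N(1+B)(18\tau)^2$.

**Solving (3).** There are exponentially many maps $g$, but a one-parameter family suffices. Let $\Theta=\eta\mathbb Z\cap[-30B\tau,30B\tau]$. The accuracy $\eta$ and the iteration count $I$ are fixed in Lemma 4.3.

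> **Algorithm 1.**
>
> 1. For each $j\in N^{-1}\mathbb Z\cap[-1,1]$, start from $W=0$ and repeat the following $I+1$ times.
>    - For $\theta\in\Theta$, choose $g_\theta(s')\in\arg\min_{z'\in\mathcal Z}\{(z'-\theta)^2+\gamma W(s',z')\}$.
>    - *Critic.* For all $(s,a,\theta)$, estimate from fresh samples the means of $g_\theta$ and $g_\theta^2+\gamma W(\cdot,g_\theta(\cdot))$ under $p(\cdot|s,a)$.
>    - *Actor.* For each $(s,z)$, let $\nu(s,z)$ minimize the estimated objective in (3) over laws on the pairs $(a,g_\theta)$. Replace $W$ by the minimal values, clipped to $[0,W_{\max}]$.
> 2. Keep the largest $j$ whose final $W$ satisfies $\max_s\min_zW(s,z)\le\Lambda(\Lambda+460\tau)$. Keep its final rule $\nu$, and choose $z_0(s)\in\arg\min_zW(s,z)$.
> 3. Output the following controller with memory set $\mathcal Z\cup\{\mathrm{rest}\}$.
>    - With memory $z$, draw $(a,g)$ from $\nu(s,z)$. The next memory is $g(s')$ with probability $\gamma$, and rest otherwise.
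>    - At rest, play action 1. The next memory is $z_0(s')$ with probability $1/\tau$, and rest otherwise.

The controller has $4K+2$ memory states. The rest phases prevent the errors in its promises from staying correlated for long.

### 2.2 Performance Guarantees

**Theorem 2.1.** *Let Assumption 1 hold, let (1) be feasible, and let $\varepsilon,\omega\in(0,1)$. With probability at least $1-\omega$, Algorithm 1 returns an $\varepsilon$-solution with at most $C\tau/\varepsilon$ memory states. It uses at most*
$$SA\cdot\mathrm{poly}(\tau/\varepsilon)\cdot\log(2SA/\omega)$$
*samples and arithmetic operations.*

The memory bound is optimal in both parameters. For universal constants $c_0,\tau_0>0$, our lower bounds cover the range
$$\tau\ge\tau_0,\qquad\varepsilon\le c_0/\sqrt\tau,\qquad M\le c_0\tau/\varepsilon.\tag{4}$$

**Theorem 2.2.** *Fix $\tau,\varepsilon,M$ satisfying (4). Given the full description of an MDP that satisfies Assumption 1, it is NP-hard to distinguish between the following cases.*

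- *(i) Some deterministic stationary policy has $\sigma=0$.*
- *(ii) Every $M$-state controller has $\sigma>\varepsilon$ on every recurrent class.*

The variance of a recurrent class can be computed by solving linear equations. Hence, unless P = NP, no polynomial time algorithm returns $M$-state $\varepsilon$-solutions in the range (4).

*Remark 2.1.* Take $M=1$ and $\tau=\tau_0$. Then the smallest asymptotic variance of a stationary policy is NP-hard to approximate within a fixed additive constant, even though all stationary policies mix in constant time.

## 3 Policy Optimization: Linear Function Approximation

We now suppose that $p(\cdot|s,a)=\sum_{k=1}^d\phi_k(s,a)\psi_k(\cdot)$, with known features $\phi(s,a)\in\mathbb R^d$ and unknown signed measures $\psi_k$. This is the linear transition model of Yang and Wang [10].

### 3.1 The Algorithm

Only the critic changes. We may assume that the features span $\mathbb R^d$. Choose $d$ pairs $(s_k,a_k)$ whose features have the largest absolute determinant, which gives a barycentric spanner [11]. By Cramer's rule,
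$$p(\cdot|s,a)=\sum_k\alpha_k(s,a)\,p(\cdot|s_k,a_k),\qquad|\alpha_k(s,a)|\le1,\tag{5}$$
with known coefficients. The critic samples only these $d$ pairs and extends its estimates by (5).

### 3.2 Performance Guarantees

**Theorem 3.1.**

*(a) Under the hypotheses of Theorem 2.1, the modified algorithm returns, with probability at least $1-\omega$, an $\varepsilon$-solution with at most $C\tau/\varepsilon$ memory states. It uses $d^3\,\mathrm{poly}(\tau/\varepsilon)\log(2d/\omega)$ samples.*

*(b) Fix $\tau,\varepsilon,M$ satisfying (4). For all sufficiently large $S$, there is a family of $S$-state MDPs that satisfy Assumption 1, are feasible at $c=0$, and share their rewards and features, with $d,A\le\mathrm{poly}(\tau/\varepsilon)$. Any algorithm that returns an $M$-state $\varepsilon$-solution for $c=0$ with probability at least $1/2$ on each of them needs at least $S/\mathrm{poly}(\tau/\varepsilon)$ samples.*

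*Remark 3.1.* In part (b), the rewards are also linear in the features. Thus the $Q$-function of every stationary policy lies in their span, and the approximation error of the critic in [1] is zero. Exact features do not remove the need for memory.

## 4 Proof of the Upper Bounds

We prove Theorems 2.1 and 3.1(a) in three steps. The three lemmas are proved in Appendix A.

### Step 1: Feasible Policies Have Cheap Promises

A feasible policy would like to promise $V(s_t)$, which is off the grid. Rounding afresh at each step creates conditional means of order $\delta$, which are too costly. Carrying unbiased rounding errors forward makes the promise leave its range. We tilt the unbiased rounding just enough to keep it inside.

**Lemma 4.1.** *If a stationary $\mu$ has $\sigma_\mu\le c$ and $|J_\mu-j|\le1/N$, then $\max_s\min_zW^*(s,z)\le\Lambda(\Lambda+458\tau)$.*

### Step 2: Cheap Promises Bound the Variance

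**Lemma 4.2.** *Suppose that $W^\nu(s,z_0(s))\le\Lambda(\Lambda+462\tau)$ for all $s$. Then the controller built from $\nu$ and $z_0$ has a single recurrent class, with*
$$|J-j|\le C\tau/K,\qquad\sigma\le c+C\tau/K .$$

### Step 3: Cheap Promises Can Be Learned

**Lemma 4.3.** *There are choices $1/\eta,\,I\le\mathrm{poly}(\tau/\varepsilon)$ for which the following holds. If every estimate of the critic is accurate to within $\eta$, then for each $j$ the final $W$ and $\nu$ satisfy $\|W-W^*\|_\infty\le1$ and $\|W^\nu-W^*\|_\infty\le1$.*

Suppose that the estimates have this accuracy. For any feasible $\mu$, Lemmas 4.1 and 4.3 show that the grid point nearest to $J_\mu$ passes the test in Algorithm 1. So the selected target satisfies $j\ge J^*(c)-1/N$. By Lemma 4.3, the selected rule meets the hypothesis of Lemma 4.2. The output is therefore an $\varepsilon$-solution once $C_1$ is large enough.

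The critic estimates the means of $\mathrm{poly}(\tau/\varepsilon)$ functions. Each is bounded by $\mathrm{poly}(\tau/\varepsilon)$ and is fixed before its samples are drawn. Hoeffding's inequality and a union bound give the sample count of Theorem 2.1. By (5), accuracy $\eta/d$ at the $d$ chosen pairs suffices in the linear model, which gives Theorem 3.1(a).

For the running time, each actor update minimizes a function $u+Bv^2$ over the convex hull of $A|\Theta|$ points $(u,v)$ in the plane. The minimum lies on the boundary of the hull, so it can be found in $O(A|\Theta|\log(A|\Theta|))$ operations. Computing all the maps $g_\theta$ takes $O(S|\Theta||\mathcal Z|)$ operations per iteration. ∎

## 5 Proof of the Lower Bounds

In both constructions the agent receives a sequence of payments and can later repay their total. One stationary policy can read the total from the state, but that policy is hard to find. A controller that cannot read the state must round the total after every payment.

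Let $C_0=9\cdot4^9$, $\tau_0=2C_0$ and $L=\lfloor\tau/C_0\rfloor$. By (4), $L\le c_0\tau/\varepsilon$, so we may enlarge $M$ and assume that $M\ge L$. Set
$$\rho=\frac L{40M},\qquad q=\lceil1/\rho\rceil+L,\qquad\mathcal Q=\Big\{\frac1q,\frac2q,\dots,1\Big\},\qquad\eta_0=\frac1{100(L+1)} .$$

### Step 1: The Cost of Tracking a Sum

Call an MDP *cyclic* if it has the following form, whatever actions are taken.

- A root state has reward zero. It holds with probability $1-1/L$, and otherwise moves to an entry state.
- The root is reached again exactly $6L+3$ steps after entry, and within that many steps from any state.
- There are *checkpoints* $0,\dots,L$ at fixed times $t_i$ after entry. The reward collected from entry to checkpoint $i$ is
$$X_i=Lx_0+x_1+\dots+x_i,\qquad x_0,\dots,x_L\in\mathcal Q .$$

From any state, the chain is at the root at time $9L$ with probability at least $(1-1/L)^{9L}\ge4^{-9}$. Hence every cyclic MDP satisfies Assumption 1.

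**Lemma 5.1.** *Fix a cyclic MDP and an $M$-state controller. Suppose that, for each memory value at entry, there are laws $\lambda_0,\dots,\lambda_L$ and random variables $y_0,\dots,y_L$, with $y_i$ generated by checkpoint $i$, such that:*

- *(a) given the past up to checkpoint $i-1$ (up to entry if $i=0$), the law of $(y_i,x_i)$ is within total variation $\eta_0$ of $\lambda_i\otimes\mathrm{Unif}(\mathcal Q)$;*
- *(b) the state-memory pair at checkpoint $i$ lies in a set of at most $M$ pairs determined by $y_0,\dots,y_i$.*

*Then $\sigma>\varepsilon$ on every recurrent class.*

The proof is in Appendix B. We call the $y_i$ *receipts*.

### Step 2: Proof of Theorem 2.2

A *projection game* is a bipartite graph with alphabets $\Sigma,\Sigma'$ and a map $\pi_{uv}:\Sigma\to\Sigma'$ on each edge $(u,v)$. Its value is the largest fraction of edges on which a labeling $\ell$ satisfies $\pi_{uv}(\ell(u))=\ell(v)$. The PCP and parallel repetition theorems [12, 13] give the following: for each $\beta>0$, there are finite alphabets for which it is NP-hard to distinguish value $1$ from value at most $\beta$. We take $\beta=\eta_0^2/q$.

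**Construction.** The entry state is the empty tuple, and the state at checkpoint $i$ is $(y_0,\dots,y_i)$. Round $i=0,\dots,L$ leads to checkpoint $i$ as follows. All earlier receipts remain part of the state.

1. The MDP draws the left endpoint $u$ of a uniform edge and shows it in the state.
2. The agent chooses a label $\ell\in\Sigma$. The MDP draws a uniform edge $(u,v)$ at $u$ and a uniform function $H:\Sigma'\to\mathcal Q$. It sets
$$y_i=(v,H),\qquad x_i=H(\pi_{uv}(\ell)).$$
3. The state shows $(y_i,x_i)$ and pays $x_i$, for $L$ steps if $i=0$ and for one step otherwise. Then $x_i$ is dropped from the state.

Checkpoint $L$ is followed by $2L$ repayment states, which hold the receipts and a step counter. In each, the agent chooses $x\in\mathcal Q$ and receives $-x$. The chain then returns to the root. All other rewards are zero, and surplus actions duplicate existing ones. This MDP is cyclic. For fixed $\tau$ and $M$, its size is polynomial in the size of the game.

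**Value 1.** Play a perfect labeling. Then $x_i=H(\ell(v))$ is a function of $y_i$. A deterministic stationary policy can therefore repay $x_0$ exactly $L$ times, followed by $x_1,\dots,x_L$. Every cycle has total reward zero, so $\sigma=0$.

**Value at most $\beta$.** Condition (b) of Lemma 5.1 holds because the receipts are the state. For (a), condition on the past before round $i$. The chosen label is then a randomized function of $u$. Let $w(\cdot|v)$ be the law of $\pi_{uv}(\ell)$ given $v$. Labeling each $v$ by the mode of $w(\cdot|v)$ shows that
$$\mathbb E_v\sum_bw(b|v)^2\le\mathbb E_v\max_bw(b|v)\le\beta .$$
We now apply the calculation of the leftover hash lemma [14]. Distinct labels have independent uniform images under $H$, so
$$\mathbb E_{v,H}\sum_{x\in\mathcal Q}\Big(\mathbb P(x_i=x\mid v,H)-\frac1q\Big)^2\le\beta .$$
The law $\lambda_i$ of $y_i$ does not depend on the past. By Cauchy–Schwarz, $(y_i,x_i)$ is within $\frac12\sqrt{q\beta}\le\eta_0$ of $\lambda_i\otimes\mathrm{Unif}(\mathcal Q)$. Lemma 5.1 gives case (ii). ∎

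### Step 3: Proof of Theorem 3.1(b)

Let $\mathcal X=\{0,1/q,\dots,2L\}$. Identify it with the cyclic group $\mathbb Z_n$, where $n=2Lq+1$. The actions are the elements of $\mathcal X$. The unknown parameter is a key $w\in\mathbb Z_n^R$, drawn uniformly.

**Construction.** To *encrypt* $X\in\mathcal X$ in round $i$, the MDP draws $k\in[R]$ uniformly and moves to the *cipher state* $(i,k,X+w_k\bmod n)$.

1. After entry, the MDP draws a uniform $x_0\in\mathcal Q$, pays it for $L$ steps, and encrypts $Lx_0$ in round $0$.
2. At a cipher state of round $i$, action $\widehat X$ leads to the state $(i,\widehat X)$. This is checkpoint $i$.
3. From $(i-1,\widehat X)$ with $i\le L$, the MDP draws a uniform $x_i\in\mathcal Q$ and moves to a state that pays it once. It then encrypts $\min\{\widehat X+x_i,2L\}$ in round $i$.
4. From $(L,\widehat X)$, it pays $-\widehat X/(2L)$ for $2L$ steps and returns to the root.

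Actions matter only at cipher states, and all other rewards are zero. The MDP is cyclic. The stationary policy that decrypts with $w$ declares the true total in every round, so it has $\sigma=0$.

Give each non-cipher state its own type, and give a cipher state-action pair the type $(i,\widehat X)$. Rewards and transition laws depend only on the type. The indicators of the types are therefore valid features, with $d\le\mathrm{poly}(\tau/\varepsilon)$. Take $R$ as large as $S$ permits, so that $R\ge S/\mathrm{poly}(\tau/\varepsilon)$. Any leftover states share one further type and move to the root.

**The learned controller cannot decrypt.** Suppose that an algorithm uses at most $\eta_0R/2$ samples. Reveal $w_k$ whenever a sample is a cipher state with index $k$. Condition on the samples, the revealed entries and the output controller. The remaining entries of $w$ are independent and uniform.

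At a cipher state $(i,k,e)$, draw the controller's action and next memory in advance for every possible current memory. This gives a random map $f:[M]\to\mathcal X\times[M]$. Its law $F_{i,k,e}$ depends only on the controller. Take the receipt $y_i$ to be this map. Condition (b) of Lemma 5.1 holds, because the pair at checkpoint $i$ is determined by one of the $M$ values of $f$.

Given that $X$ is encrypted in round $i$, the receipt has law
$$F_i^X=\frac1R\sum_kF_{i,k,X+w_k}.$$
Compare it with $\lambda_i:=\frac1{Rn}\sum_{k,e}F_{i,k,e}$. The revealed indices contribute at most $\eta_0/2$ to the total variation distance. The other indices contribute independent centered terms. There are $(nM)^M$ possible maps, and each coordinate of the sum of these terms has variance at most $1/R$. So their expected contribution is at most $(nM)^M/\sqrt R$.

By Markov's inequality and a union bound, for large $R$ there is probability at least $9/10$ that every $F_i^X$ is within $\eta_0$ of $\lambda_i$. On this event condition (a) holds, since $x_i$ is uniform and, together with the past, determines the encrypted value. By Lemma 5.1 the output is not an $\varepsilon$-solution. Hence the algorithm fails with probability at least $9/10$ for some key. ∎

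## 6 Conclusions and Future Work

Optimizing under an asymptotic variance constraint becomes tractable at $\Theta(\tau/\varepsilon)$ memory states, that is, at $\log_2(\tau/\varepsilon)\pm O(1)$ bits. The same threshold governs computation in the tabular setting and sample complexity with linear features. Several questions remain.

- Our tolerance is on $\sigma$, and our hard instances have $c=0$. For fixed $c>0$ and an additive tolerance on $\kappa$, the optimal memory is not determined here.
- The matching lower bounds require $\varepsilon\le c_0/\sqrt\tau$. The threshold may be smaller at coarser accuracy.
- We have not optimized the polynomial factors in $\tau/\varepsilon$, and the algorithm samples at pairs of its choice. It would be useful to have a recursive version that runs on a single trajectory, as the critic of [1] does.

## Appendix A: Details of the Upper Bounds

Throughout, $\mathbb E_t$ conditions on the past before the action at time $t$ is drawn.

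### A.1 Proof of Proposition 1.1

Let $r_\mu(s)$ be the mean reward of $\mu$ at $s$. By Assumption 1, the oscillation of $P_\mu^tr_\mu$ is at most $2\cdot2^{-\lfloor t/\tau\rfloor}$. Thus $V=\sum_t(P_\mu^tr_\mu-J_\mu)$ has supremum norm and oscillation at most $4\tau$.

For $u\le\tau$, telescoping gives $|\sum_{t<u}\Delta_t|\le6\tau$. By orthogonality, the function $s\mapsto\sum_{t<u}\mathbb E_s\Delta_t^2$ takes values in $[0,36\tau^2]$. Its stationary mean is $u\kappa_\mu$, so $\kappa_\mu\le36\tau$. Splitting time into blocks of length $\tau$ gives, for every $n$,
$$\sum_{t<n}(\mathbb E_s\Delta_t^2-\kappa_\mu)\le36\tau^2\sum_{i\ge0}2^{-i}=72\tau^2 .$$
Averaging over $n\ge1$ with weights $(1-\gamma)\gamma^{n-1}$ proves the last claim. ∎

### A.2 Proof of Lemma 4.1

**A weight function.** Let $h(o)=\big(1-o^2/(4\tau)^2\big)_+^2$. We claim that every centered random variable $\xi$ with $|\xi|\le\delta$ satisfies
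$$\mathbb E\,h(o+\xi)\ge(1-8/N)\,h(o).\tag{6}$$
The function $h$ is convex on each half-line where $|o|\ge4\tau/\sqrt3$. If $|o|\ge4\tau/\sqrt3+\delta$, then (6) follows from Jensen's inequality. Otherwise $|o|/(4\tau)\le1/\sqrt3+1/8$, so $h(o)\ge1/4$. The derivative $h'$ is Lipschitz and $h''\ge-4/(4\tau)^2$ almost everywhere. Taylor's formula gives $\mathbb Eh(o+\xi)\ge h(o)-2/N$, and (6) follows.

**The promises.** Run $\mu$ from $s$, and write $o_t=z_t-V(s_t)$. Let $z_0$ be the grid point nearest to $V(s)$, so that $h(o_0)\ge1/4$.

After seeing $s_{t+1}$, consider the error $\xi$ made by rounding $V(s_{t+1})+o_t$ randomly and without bias to an adjacent point of $\delta\mathbb Z$. Multiply the law of $\xi$ by $h(o_t+\xi)$ and normalize, as in a Doob transform. Draw $\xi_t$ from this tilted law and put $o_{t+1}=o_t+\xi_t$.

By (6) the normalizer is positive, and $h(o_t)>0$ for all $t$. Therefore $|o_t|<4\tau$ and $z_t\in\mathcal Z$. The rounding can be drawn in advance for each possible next state, so it defines a law of $(a,g)$ that is admissible in (3).

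**Their bias.** Let $k_t$ be the relative entropy of the tilted law with respect to the unbiased law. By (6) and $N\ge64$,
$$\mathbb Ek_t\le\mathbb E\log h(o_{t+1})-\mathbb E\log h(o_t)+16/N .$$
Since $\log h\le0$, summation by parts gives
$$\sum_t\gamma^t\mathbb Ek_t\le-\log h(o_0)+16\le18 .$$
Both laws are supported on the same two points at distance $\delta$. Pinsker's and Jensen's inequalities therefore give $(\mathbb E_t\xi_t)^2\le\delta^2\,\mathbb E_tk_t/2$.

**Their cost.** We have $D_t=\Delta_t+(J_\mu-j)+\xi_t$. It follows that
$$\sum_t\gamma^t\mathbb E(\mathbb E_tD_t)^2\le\frac2N+18\delta^2\le\frac{290\tau^2}N .$$
By Minkowski's inequality and Proposition 1.1,
$$\Big(\sum_t\gamma^t\mathbb ED_t^2\Big)^{1/2}\le\sqrt{Nc^2+72\tau^2}+K\Big(\delta+\frac1N\Big)\le\Lambda+12\tau .$$
Iterating $W^*=\mathcal TW^*$ along this process, and using $\tau\le\Lambda$, gives
$$W^*(s,z_0)\le(\Lambda+12\tau)^2+290\Lambda\tau\le\Lambda(\Lambda+458\tau).\qquad∎$$

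### A.3 Proof of Lemma 4.2

**Episodes.** An episode is an active phase of length $T$ followed by a rest phase of length $T'$. These lengths are independent geometric variables with means $N$ and $\tau$. Put $\ell=N+\tau$.

Since $\mathbb P(T'\ge\tau)\ge1/e$, the initial states of successive episodes form a Markov chain with Dobrushin coefficient at most $\varrho:=1-1/(2e)$. The controlled chain therefore has a single recurrent class, and $J$ and $\sigma$ do not depend on the start. We take the sequence of episodes to be stationary.

Continue the active process beyond time $T$ as if no rest had occurred, so that it is independent of $T$. Let $b_t=\mathbb E_tD_t$, and define
$$Q_1=\sum_t\gamma^t\mathbb ED_t^2,\qquad Q_2=\sum_t\gamma^t\mathbb Eb_t^2 .$$
The hypothesis gives
$$Q_1+BQ_2\le\Lambda(\Lambda+462\tau).\tag{7}$$

**Decomposition.** The sum of $r_t-j$ over an episode equals $Y+G$, where
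$$Y=\sum_{t<T}(D_t-b_t),\qquad G=\sum_{t<T}b_t+z_0-z_T+\sum_{\text{rest}}(r_t-j).$$
The variable $Y$ has mean zero given the earlier episodes, and $\mathbb EY^2\le Q_1$. With $e_t=\gamma^{t/2}\|b_t\|_2$,
$$\mathbb E\Big(\sum_{t<T}b_t\Big)^2=\sum_{t,u}\gamma^{\max(t,u)}\mathbb E[b_tb_u]\le\sum_{t,u}\gamma^{|t-u|/2}e_te_u\le\frac{2Q_2}{1-\sqrt\gamma}\le4NQ_2 .$$
Since $|z_0-z_T|\le16\tau$ and $\|T'\|_2\le\sqrt2\tau$, we obtain
$$\|G\|_2\le2\sqrt{NQ_2}+19\tau.\tag{8}$$

**Average reward.** We have $J-j=\mathbb EG/\ell$. By (7), $NQ_2\le\tau(\Lambda+462\tau)$. Also $\Lambda\le7K\tau$, because $c\le6\sqrt\tau$. Thus (8) gives $|J-j|\le C\tau\sqrt K/N\le C\tau/K$.

**Variance.** The sum of $r_t-J$ over an episode is $Y+G'$, where $G'=G-(J-j)(T+T')$. The variable $G'$ is centered, and $\|G'\|_2\le3\|G\|_2$.

The asymptotic variance of $Y+G'$ per episode equals $\ell\sigma^2$. To see this, regenerate whenever an episode starts in a fixed recurrent state. Both asymptotic variances are the second moment of the same cycle sum divided by the mean cycle length, counted in episodes or in steps. By Wald's identity, these two mean lengths have ratio $\ell$.

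Ibragimov's inequality [15] states that $|\mathrm{Cov}(F_1,F_2)|\le2\sqrt\varphi\,\|F_1\|_2\|F_2\|_2$, where $\varphi$ is the uniform mixing coefficient between the two variables. For episodes $k\ge1$ apart, $\varphi\le\varrho^{k-1}$. So $G'$ has asymptotic variance at most $C\|G\|_2^2$. The triangle inequality, (8), Cauchy–Schwarz and (7) now give
$$\begin{aligned}\sigma\sqrt\ell&\le\sqrt{Q_1}+C\sqrt{NQ_2}+C\tau\\&\le\sqrt{(Q_1+BQ_2)(1+C^2N/B)}+C\tau\\&\le\sqrt{(\Lambda+462\tau)(\Lambda+C^2\tau)}+C\tau .\end{aligned}$$
The last line is at most $Kc$ plus a universal constant times $\tau$. Dividing by $\sqrt\ell\ge K$ completes the proof. ∎

### A.4 Proof of Lemma 4.3

**The maps $g_\theta$ suffice.** Fix $W$ and $(s,z)$. For a pair $(a,g)$, write
$$u(a,g)=\mathbb E\big[D^2+\gamma W(s',g(s'))\big],\qquad v(a,g)=\mathbb ED .$$
Let $\nu^*$ attain the minimum in (3), and put $\lambda=B\,\mathbb E_{\nu^*}v$. By first-order optimality, $\nu^*$ is supported on minimizers of
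$$u+2\lambda v=\mathbb E\big[(g(s')-\theta_a)^2+\gamma W(s',g(s'))\big]-\lambda^2,\qquad\theta_a=z+j-r(s,a)-\lambda .$$
Take $(a,g)$ in this support. For $p(\cdot|s,a)$-almost every $s'$, the value $g(s')$ minimizes $(z'-\theta_a)^2+\gamma W(s',z')$ over $z'\in\mathcal Z$.

Since $|\theta_a|\le28B\tau$ and $\eta\le1$, there are points $\theta^-<\theta_a<\theta^+$ of $\Theta$ within $2\eta$ of $\theta_a$. Adding the optimality inequalities for two values of $\theta$ shows that minimizers are nondecreasing in $\theta$. Hence $g_{\theta^-}\le g\le g_{\theta^+}$ almost surely, and some mixture of $(a,g_{\theta^-})$ and $(a,g_{\theta^+})$ has the same $v$ as $(a,g)$.

Moving $\theta$ by at most $2\eta$ changes the function being minimized by a term whose oscillation on $\mathcal Z$ is at most $64\tau\eta$. So the mixture raises $u+2\lambda v$, and therefore $u$, by at most $64\tau\eta$. Making this replacement throughout the support shows that restricting (3) to the pairs $(a,g_\theta)$ costs at most $64\tau\eta$.

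**Estimation error.** With $b=r(s,a)-j-z$, we have $|b|\le10\tau$ and
$$v=b+\mathbb Eg,\qquad u=b^2+2b\,\mathbb Eg+\mathbb E[g^2+\gamma W(\cdot,g)].$$
Errors of at most $\eta$ in the two means change the objective in (3) by at most $21\tau\eta+37B\tau\eta$, uniformly in $\nu$. Choose
$$\zeta=\frac1{6N^2},\qquad\eta=\frac\zeta{122B\tau},\qquad I=\Big\lceil N\log\frac{W_{\max}}\zeta\Big\rceil .$$
Each iteration then returns values within $\zeta$ of $\mathcal TW$, and a rule with $\|\mathcal T_\nu W-\mathcal TW\|_\infty\le2\zeta$.

**Propagation.** By contraction, iterates $I$ and $I+1$ are within $\gamma^IW_{\max}+N\zeta\le2N\zeta\le1$ of $W^*$. The final rule therefore satisfies
$$\|\mathcal T_\nu W^*-W^*\|_\infty\le4N\zeta+2\zeta\le6N\zeta .$$
It follows that $\|W^\nu-W^*\|_\infty\le6N^2\zeta=1$. ∎

## Appendix B: Proof of Lemma 5.1

Fix a recurrent class, with $J$, $V$ and $\Delta_t$ as in (2). Start at the entry state with any memory value that puts the chain in this class. Let $E_i=\sum_{t<t_i}\Delta_t$. We claim that
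$$\mathbb EE_L^2\ge\min\{1/100,\ L\rho^2/2\}.\tag{9}$$

**The Poisson solution rounds the total.** Put $Z_i=X_i-E_i$. By (2),
$$Z_i=t_iJ+V(s_0,m_0)-V(s_{t_i},m_{t_i}).$$
By condition (b), $Z_i$ belongs to a list $\mathcal L_i(y_0,\dots,y_i)$ of at most $M$ real numbers. For $i\ge1$,
$$E_i-E_{i-1}=Z_{i-1}+x_i-Z_i.\tag{10}$$

By condition (a) and successive maximal couplings, there are pairs $(\tilde y_i,\tilde x_i)$ with law $\lambda_i\otimes\mathrm{Unif}(\mathcal Q)$, each independent of the past up to checkpoint $i-1$ and of the earlier pairs. They all agree with the true pairs $(y_i,x_i)$ except with probability at most $(L+1)\eta_0=1/100$. Define $\widetilde X_i$ and $\widetilde{\mathcal L}_i$ from these pairs.

**Few list points are nearby.** Fix $i\ge1$, and let
$$\mathcal N=\widetilde{\mathcal L}_i\cap[\widetilde X_{i-1}-2,\ \widetilde X_{i-1}+3].$$
The variable $\tilde x_0$ is independent of the list and of the other payments, and it enters $\widetilde X_{i-1}$ with coefficient $L$. Each list point thus falls in the interval with probability at most $5/L+1/q\le6/L$. So $\mathbb E|\mathcal N|\le6M/L$.

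The variable $\tilde x_i$ is independent of $(Z_{i-1},\mathcal N)$. Therefore
$$\mathbb P\big(\mathrm{dist}(Z_{i-1}+\tilde x_i,\mathcal N)\le\rho\big)\le\Big(2\rho+\frac1q\Big)\frac{6M}L\le\frac{18\rho M}L=0.45.\tag{11}$$

**Every round adds variance.** Suppose that $\mathbb EE_L^2\le1/100$. Since $E_i$ is a martingale, Chebyshev's inequality gives $\mathbb P(|E_{i-1}|>1)\le1/100$.

If the coupling succeeds, $|E_{i-1}|\le1$ and $|E_i-E_{i-1}|\le\rho$, then (10) shows that $Z_i\in\mathcal N$ and that the event in (11) occurs. Hence
$$\mathbb P(|E_i-E_{i-1}|\le\rho)\le0.47 .$$
By orthogonality, $\mathbb EE_L^2\ge\sum_{i=1}^L\mathbb E(E_i-E_{i-1})^2\ge L\rho^2/2$. This proves (9).

**Conclusion.** The stationary mean of $\Delta_t^2$ equals its expected sum over a cycle, averaged over the memory at entry, divided by the mean cycle length $7L+3\le10L$. Thus (9) gives
$$\sigma^2\ge\min\Big\{\frac1{1000L},\ \frac{L^2}{32000M^2}\Big\}.$$
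We have $\tau/(2C_0)\le L\le\tau$. Under (4), both terms therefore exceed $\varepsilon^2$ when $c_0=1/(400C_0)$. ∎
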